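\documentclass[final,lettersize]{siamltex}
\usepackage{amsmath,amssymb}
\def\b{\mathbf{b}}
\def\c{\mathbf{c}}
\def\d{\mathbf{d}}
\def\z{\mathbf{z}}
\def\0{\mathbf{0}}
\def\A{\mathbf{A}}
\def\F{\mathcal{F}}
\def\J{\mathcal{J}}
\def\Det{\Phi^{\rm det}}
\def\Rand{\Phi^{\rm rand}}

\title{The Power of Randomization in Frugal Set System Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that randomization can lower the frugality ratio of a truthful set system auction by a polynomial factor. We construct set systems with $n$ agents in which a universally truthful mechanism has constant ratio with respect to the max benchmark, while every deterministic truthful mechanism has ratio $\Omega(n^{1/4})$. A second family gives a gap of $\Omega(n^{1/8})$ for the max and min benchmarks together. In contrast, with respect to marginal cost benchmarks, randomization gains at most a factor $O(\log\log n)$ in every set system, provided that running time is unrestricted and redundant agents may be hired. By a theorem of Adler and Hochbaum, this covers the max benchmark whenever the coefficient matrix and right-hand side form a totally unimodular matrix.
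\end{abstract}

\section{Introduction}

A {\it set system auction} is run by a customer who must hire one of several prescribed teams of agents, called {\it feasible sets}. Each agent has a private cost and submits a bid. A mechanism chooses the team and the payments, and it is {\it truthful} if no agent can gain by bidding anything but her cost.

The price of truthfulness is measured by the {\it frugality ratio} \cite{at,tal}, the worst-case ratio of the total payment to a benchmark. The two standard benchmarks are the smallest and the largest payment in an equilibrium of the first price auction. They are the {\it min benchmark} $\nu$ of \cite{kkt} and the {\it max benchmark} $\mu$ of \cite{egg}. The goal is to find, for each set system, a mechanism whose ratio is close to the best possible for that system.

Such mechanisms were given for paths in \cite{kkt}, and for $k$-flows and other network structures in \cite{cegp,ksm}. In \cite{ah}, the benchmarks are analyzed when the feasible sets come from a totally unimodular matrix $(\A,\b)$. It is proved there that $\mu$ equals $k$ times the marginal cost of a $(k+1)$st solution. All the mechanisms in \cite{kkt,cegp,ksm} are deterministic, and their lower bounds compare agents in pairs and then average. To our knowledge, no set system was known in which randomization improves the frugality ratio by more than a constant factor.

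The corresponding question has been studied for selling. Auctions for digital goods can be derandomized with a small loss \cite{afg}. For a core benchmark, \cite{gkp} gives a sublogarithmic separation between randomized mechanisms and a restricted class of deterministic ones.

\subsection{Contributions}

Our main result (Theorem \ref{th:gap}) is a polynomial separation. We construct two families of set systems, each generated by the bases of $O(\log n)$ partition matroids. In the first, a universally truthful mechanism has ratio at most $78$ with respect to $\mu$, and every deterministic truthful mechanism has ratio at least $(n/5)^{1/4}$. In the second, the bounds are $78$ and $(n/5)^{1/8}$, and both hold for $\nu$ as well as for $\mu$. The randomized selection rule needs only sorting and counting, and the lower bound makes no computational assumption.

It follows that averaging over a distribution of cost vectors cannot determine the deterministic frugality ratio in general, since a bound obtained in that way also applies to lotteries over deterministic mechanisms.

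Our second result (Theorem \ref{th:derand}) shows that such a gap is impossible when the benchmark has the marginal cost form found in \cite{ah}. For these benchmarks, and for every set system, a mechanism that is truthful in expectation can be made deterministic at the loss of a factor $O(\log\log n)$. The deterministic mechanism may hire redundant agents, and we do not claim that it is efficient.

We do not know whether the exponents $1/4$ and $1/8$ are best possible, or whether the factor $\log\log n$ is needed.

\subsection{Notation and Preliminaries}

The agents are $1,\ldots,n$. Vectors are in boldface, cost vectors are nonnegative, and $\c(S)=\sum_{j\in S}c_j$. We write $(t,\c_{-j})$ for $\c$ with its $j$th entry replaced by $t$, and $\c^{-j}$ for $(0,\c_{-j})$.

\section{Truthful Set System Auction Problem}

Let $\F$ be the family of feasible sets. We assume that $\emptyset\notin\F$ and that supersets of feasible sets are feasible. A feasible set $J$ is {\it monopoly-free} if $J\setminus\{j\}\in\F$ for all $j\in J$. We assume that the set of all agents is monopoly-free.

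Given $\c$, fix a cheapest feasible set $S^*$ and consider the vectors $\z$ that satisfy
\begin{gather}
 z_j\ge c_j \mbox{ for } j\in S^*,\qquad z_j=c_j \mbox{ for } j\notin S^*, \label{b1}\\
 \z(S^*)\le \z(S) \mbox{ for all } S\in\F, \label{b2}\\
 \mbox{every agent is omitted by some } S\in\F \mbox{ with } \z(S)=\z(S^*). \label{b3}
\end{gather}
The maximum of $\z(S^*)$ is $\mu(\c)$, and the minimum is $\nu(\c)$. Our bounds hold for every choice of $S^*$. Requirement (\ref{b3}) can be dropped from the maximization, because the price of an agent who lies in all $\z$-cheapest sets can be raised.

Given a nonempty family $\J$ of monopoly-free sets, the {\it marginal cost benchmark} is
\[
 \kappa(\c)=\min_{J\in\J}\c(J)-\min_{S\in\F}\c(S).
\]
In the main example, the agents are the columns of a matrix $\A$, and a {\it solution} is a set of columns with sum $\b\ne\0$. A set is feasible if it contains $k$ disjoint solutions, and $\J$ consists of the unions of $k+1$ disjoint solutions. If $\phi(k)$ is the least cost of $k$ disjoint solutions, then $\kappa=\phi(k+1)-\phi(k)$. When $(\A,\b)$ is totally unimodular, it is proved in \cite{ah} that $\J$ is nonempty and that
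\begin{equation}\label{eq:ah}
 \mu=k\,[\phi(k+1)-\phi(k)].
\end{equation}

A randomized mechanism always hires a feasible set. On bids $\c$, it hires agent $j$ with probability $x_j(\c)$ and pays her $p_j(\c)$ in expectation. It is {\it truthful in expectation} if, whatever the others bid, bidding her cost maximizes an agent's expected profit, and this profit is nonnegative. It is {\it universally truthful} if it is a lottery over deterministic truthful mechanisms, which is a stronger property.

A deterministic selection rule is {\it monotone} if a winner who lowers her bid still wins. Her {\it threshold} is the supremum of her winning bids. The following facts are standard \cite{my,at1}.

\begin{proposition}\label{pr:my}
{\rm (a)} If a mechanism is truthful in expectation, then $x_j(t,\c_{-j})$ is nonincreasing in $t$, and
\[
 p_j(\c)\ge c_jx_j(\c)+\int_{c_j}^\infty x_j(t,\c_{-j})\,dt .
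\]
{\rm (b)} A monotone rule with finite thresholds is truthful if each winner is paid her threshold and the losers are paid nothing.
\end{proposition}

A mechanism has {\it ratio} at most $\Phi$ with respect to a benchmark $\beta$ if $\sum_jp_j(\c)\le\Phi\beta(\c)$ for all $\c$. We denote by $\Det_\beta$ the infimum of this ratio over deterministic truthful mechanisms, and by $\Rand_\beta$ its infimum over mechanisms that are truthful in expectation.

\section{Randomization and the Benchmark Problems}

\subsection{The Max and Min Benchmarks}

Let $s\ge2$ be a power of two. The {\it levels} are the numbers $h\in\{1,2,4,\ldots,s\}$, and we put $w_h=2s^2/h^2$. There are $s$ {\it heavy} agents, and two disjoint sets $L$ and $Q$ of {\it light} agents, with $|L|=mw_1$. For each level $h$, the set $L$ is partitioned into {\it $h$-cells} of size $w_h$. For $h<s$, each $h$-cell is the union of four $2h$-cells. A set is feasible if it contains one of the following {\it basic sets}:
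\begin{itemize}
\item the set $L\cup Q$, which we say has level $0$;
\item for a level $h\ge 1$, any $h$ heavy agents together with all but one agent of each $h$-cell.
\end{itemize}
The basic sets of each level are the bases of a partition matroid. The system is monopoly-free, since every agent is omitted at level $0$ or at level $1$. We use two choices of the parameters, each with its own benchmark $\beta$:
\[
\begin{array}{lllll}
 \mbox{System I:} & m=1, & |Q|=2s^2, & n=4s^2+s, & \beta=\mu;\\[1mm]
 \mbox{System II:} & m=2s^2, & Q=\emptyset, & n=4s^4+s, & \beta=\nu.
\end{array}
\]

The idea is as follows. To keep the thresholds of the many light agents low, the customer must be willing to replace one of them by a much more expensive heavy agent. A deterministic mechanism has to name that heavy agent, and must then pay her the high price even when her cost is zero. A lottery can divide this obligation among many heavy agents of similar cost. When there are few such agents, the cells make the benchmark large, and the replacement is not needed.

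\begin{proposition}\label{pr:lower}
In both systems, $\Det_\nu\ge\Det_\mu\ge\sqrt s$.
\end{proposition}

\begin{proof}
The first inequality holds because $\nu\le\mu$. Put $X=Q$ and $\rho=1$ in System I, and $X=L$ and $\rho=w_1$ in System II. In both cases $|X|=2s^2\rho$. Let $M=\rho\sqrt s$. Let $\c^0$ give cost $M$ to the heavy agents and $0$ to the light ones. For $g\in X$, let $\c^g$ be $\c^0$ with the cost of $g$ raised to $1$. Fix a deterministic truthful mechanism.

(a) Suppose that it hires a heavy agent $e$ on some $\c^g$. Let $\c$ be $\c^g$ with the cost of $e$ lowered to $0$. By Proposition \ref{pr:my}, $e$ is paid at least $M$ on $\c$. We show that $\mu(\c)\le\rho$, so that the ratio is at least $\sqrt s$.

The set $S^*$ has cost zero, so it contains a basic set $S$ of level $1$ with $e\in S$ and $g\notin S$. Let $\z$ satisfy (\ref{b1}) and (\ref{b2}). Then $\z$ vanishes on $S^*\setminus S$. Hence $\z(S)=\z(S^*)$, and $\z=\c$ outside $S$. Comparing $S$ with $L\cup Q$ gives $z_e\le1$. An exchange inside a $1$-cell shows that the price of each light agent of $S$ is at most the cost of the agent omitted from her cell. That cost is $1$ if the cell contains $g$, and $0$ otherwise. Thus $\z(S)\le1$ in System I, and $\z(S)\le w_1$ in System II.

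(b) Suppose that it hires no heavy agent on any $\c^g$. Then $g$ is hired on $\c^g$, so every $g\in X$ is paid at least $1$ on $\c^0$. For $\c^0$ we have $S^*=L\cup Q$. Since $w_s=2$, there are two basic sets of level $s$ such that every light agent is omitted by at least one of them. Applying (\ref{b2}) to both gives $\mu(\c^0)\le2sM$. The ratio is at least $2s^2\rho/(2sM)=\sqrt s$.
\end{proof}

\medskip

For the upper bound, fix $\c$. Let $a_1\le\cdots\le a_s$ be the costs of the heavy agents, and let $B_h$ be the sum, over all $h$-cells, of the largest cost in the cell. We put
\[
 \sigma_h=a_1+\cdots+a_h,\qquad q=\c(Q),\qquad T_h=w_hB_h,\qquad V=T_1+2q .
\]
Since $B_h\le B_{2h}\le4B_h$, we have
\begin{equation}\label{eq:T}
 T_{2h}\le T_h\le4T_{2h}.
\end{equation}
The next proposition contains all that we need to know about the benchmarks.

\begin{proposition}\label{pr:bench}
In both systems $\beta\ge\min\{a_2,q\}$, and there is a level $f\ge1$ such that
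\begin{equation}\label{eq:bench}
 \beta\ge\sigma_f+(w_f-1)\max\{B_f,\ \sigma_f-q\}.
\end{equation}
\end{proposition}

\begin{proof}
In System II, let $\z$ attain $\nu$. In System I, let $\z$ maximize $\z(S^*)$ subject to (\ref{b1}), (\ref{b2}) and $\z=\c$ on $Q$. In either case $\z\ge\c$, $\z(Q)=q$, and the $\z$-cheapest sets have price at most $\beta$. Moreover, every agent outside $Q$ is omitted by a $\z$-cheapest set, and hence by a $\z$-cheapest basic set. In System I this holds because her price could otherwise be raised.

A feasible set that omits the cheapest heavy agent contains either $Q$ or another heavy agent. This proves the first inequality.

Let $f$ be the largest level of a $\z$-cheapest basic set. Each $g\in L$ is omitted by a $\z$-cheapest basic set of some level $h$ with $1\le h\le f$. Therefore $z_g$ is the largest price in her $h$-cell, and so also in her $f$-cell. It follows that $\z$ is constant on every $f$-cell. Let $Y\ge B_f$ be the sum of these constants, one for each cell.

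A $\z$-cheapest basic set of level $f$ has price at least $\sigma_f+(w_f-1)Y$. Its price is at most $\z(L\cup Q)=w_fY+q$. Hence $Y\ge\sigma_f-q$, and (\ref{eq:bench}) follows.
\end{proof}

\medskip

We now define the mechanism. Put $\pi_1=V$, and $\pi_h=T_h/h$ for $h\ge2$. By (\ref{eq:T}), $\pi_h$ is nonincreasing in $h$. Call a level $h$ {\it affordable} if $a_h\le\pi_h$. Independently of the bids and of each other, draw a uniformly random order of the heavy agents and a number $\theta$ uniform on $[1/2,1]$. Ties between bids are broken by index.

\begin{description}
\item[Step 1.] If $a_1\le V$, let $h$ be the largest affordable level, and hire the $h$ cheapest heavy agents.
\item[Step 2.] If $a_1>V$, then for $r=2,4,\ldots,s$, let $C_r$ be the set of heavy agents who bid at most $rV$. If $|C_r|\ge\theta r$ for some $r$, take the smallest such $r$, hire the member of $C_r$ who comes first in the random order, and put $h=1$. If there is no such $r$, put $h=0$.
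\item[Step 3.] If $h=0$, hire $L\cup Q$. Otherwise, hire all of $L$ except the most expensive agent of each $h$-cell. Pay every winner her threshold.
\end{description}

Step 1 is a proportional share rule of the kind used in \cite{si}. The random cutoff $\theta$ makes it unlikely that a single agent determines $r$, an idea taken from the consensus estimates of \cite{gh}.

\begin{proposition}\label{pr:mono}
For every outcome of the random draws, the selection rule is monotone.
\end{proposition}

\begin{proof}
If a light agent raises her bid, then neither $V$ nor any $T_h$ decreases, so the selected level does not decrease. A losing agent of $Q$ therefore still loses. A losing agent of $L$ is still the most expensive in her cell, which can only shrink, so she also still loses.

Suppose that a winning heavy agent lowers her bid. If she was hired in Step 1, then $h$ does not decrease and she stays among the $h$ cheapest. Suppose she was hired in Step 2 with the value $r$, so that all other heavy agents bid more than $V$. If her new bid is at most $V$, she is hired in Step 1. Otherwise, Step 2 stops at some $r'\le r$. She belongs to the new $C_{r'}$, since for $r'<r$ only her entry can have changed that set. The new $C_{r'}$ is contained in the old $C_r$, so she is still first.
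\end{proof}

\begin{proposition}\label{pr:upper}
The expected total payment is at most $78\beta$.
\end{proposition}

\begin{proof}
Let $h$ be the selected level, and let $f$ be as in Proposition \ref{pr:bench}. We first show that
\begin{equation}\label{eq:Th}
 T_h\le8\beta\quad\mbox{ if } h\ge1 .
\end{equation}
If $f\le2h$, then $\beta\ge T_f/2\ge T_h/8$ by (\ref{eq:bench}) and (\ref{eq:T}). If $f\ge4h$, then, since level $2h$ is not affordable,
\[
 \beta\ge\sigma_f\ge2h\,a_{2h}>T_{2h}\ge T_h/4 .
\]
This proves (\ref{eq:Th}). When $h\ge1$, a winning light agent loses once she outbids everyone in her $h$-cell. So the light agents receive at most $T_h\le8\beta$ in total. There are three cases.

(a) {\it Step 1 selects $h\ge2$.} Suppose that a winning heavy agent bids more than $\pi_h$. The other $h-1\ge h/2$ heavy winners keep level $h/2$ affordable. She is not hired at that level, because they are all cheaper. She is not hired at a higher level $h'$, because $\pi_{h'}\le\pi_h$. So the heavy agents receive at most $h\pi_h=T_h$, and the total payment is at most $16\beta$.

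(b) {\it Step 1 selects $h=1$.} Let $e$ be the heavy winner. We claim that her expected threshold is at most $7\min\{a_2,V\}$. If $a_2\le V$, she loses when she bids more than $a_2$, since level $1$ stays affordable and level $2$ stays unaffordable.

Suppose that $a_2>V$. Let $n_r$ be the number of other heavy agents who bid at most $rV$. With a bid above $V$, agent $e$ can win only in Step 2. If she wins there with the value $r$, then her bid is at most $rV$, she precedes these $n_r$ agents, and one of the following holds:
\begin{itemize}
\item $r$ is the smallest value with $n_r\ge\theta r$;
\item $n_r<\theta r\le n_r+1$.
\end{itemize}
Both events depend only on $\theta$. The first occurs for at most one $r$, and the second has probability at most $2/r$. In either event $n_r+1\ge r/2$, so $e$ precedes the other $n_r$ agents with conditional probability at most $2/r$. Her expected threshold is therefore at most
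\[
 V+2V\Big(1+\sum_{r=2,4,\ldots,s}\frac2r\Big)\le7V ,
\]
which proves the claim. By (\ref{eq:Th}) and Proposition \ref{pr:bench},
\[
 \min\{a_2,V\}\le T_1+2\min\{a_2,q\}\le10\beta .
\]
So the expected total payment is at most $8\beta+70\beta$.

(c) {\it Step 2 is executed.} Now $\sigma_f\ge a_1>V\ge2q$, so (\ref{eq:bench}) gives
\begin{equation}\label{eq:c}
 \beta\ge w_f\sigma_f/2=s^2\sigma_f/f^2 .
\end{equation}
In particular, $\beta\ge sa_1>sV$. If $h=1$, the threshold of the heavy winner is at most $sV$, and the total payment is at most $9\beta$.

Suppose that $h=0$. Let $\tau$ be the minimum of $a_r/r$ over $r=1,2,4,\ldots,s$. Whenever the light bids make $V\ge\tau$, a heavy agent is hired, in Step 1 or in Step 2. So at present $V<\tau$, and every agent of $L$ bids less than $\tau/w_1$. An agent of $L$ who raises her bid to $\tau/w_1$ makes $V\ge\tau$ and becomes the most expensive in her cell, so she loses. Likewise, an agent of $Q$ loses by bidding $\tau/2$. The total payment is thus at most
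\[
 (m+|Q|/2)\,\tau\le2s^2\tau .
\]
We have $\sigma_f\ge f^2\tau/4$. For $f=1$ this follows from $a_1\ge\tau$, and for $f\ge2$ from $\sigma_f\ge(f/2)a_{f/2}$. By (\ref{eq:c}), $\beta\ge s^2\tau/4$, so the payment is at most $8\beta$.
\end{proof}

\begin{theorem}\label{th:gap}
For every power of two $s\ge2$:
\begin{description}
\item[(a)] in System I, $\Rand_\mu\le78$ and $\Det_\mu\ge(n/5)^{1/4}$;
\item[(b)] in System II, $\Rand_\mu\le\Rand_\nu\le78$ and $\Det_\nu\ge\Det_\mu\ge(n/5)^{1/8}$.
\end{description}
The upper bounds are achieved by a universally truthful mechanism that always hires a basic set.
\end{theorem}

\begin{proof}
The mechanism is universally truthful by Propositions \ref{pr:my} and \ref{pr:mono}. The upper bounds follow from Proposition \ref{pr:upper} and $\nu\le\mu$. The lower bounds follow from Proposition \ref{pr:lower}, since $n\le5s^2$ in System I and $n\le5s^4$ in System II.
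\end{proof}

\subsection{The Marginal Cost Benchmark}

We now consider an arbitrary set system and an arbitrary nonempty family $\J$ of monopoly-free sets. Discarding the members of $\J$ that are not minimal under inclusion does not change $\kappa$, so we assume that there are none. For $J\in\J$, the benchmark of the system {\it pruned} to $J$ is
\[
 N_J(\c)=\max\{\c(J\setminus S)\;|\;S\in\F,\ S\subseteq J\}.
\]
This function is nondecreasing, homogeneous and subadditive. Since $J$ is monopoly-free,
\begin{equation}\label{eq:norm}
 \max_{j\in J}c_j\le N_J(\c)\le\c(J).
\end{equation}
The next proposition is the pruning argument of \cite{cegp,ksm}, combined with the comparison of pruned and unpruned benchmarks in \cite{ah}.

\begin{proposition}\label{pr:prune}
Suppose that every $J\in\J$ has a monotone rule, using only the agents of $J$ and their bids, whose winners' thresholds total at most $\gamma N_J(\c)$. Then $\Det_\kappa\le\gamma$. Moreover, $\Det_\kappa\le n$ always holds.
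\end{proposition}

\begin{proof}
Select a cheapest $J\in\J$, breaking ties by a fixed order, and apply its rule. If an agent of the selected set lowers her bid, the same set is selected. So the combined rule is monotone, and its thresholds are at most those of the rule for $J$. For the selected set, $N_J(\c)\le\c(J)-\min_{S\in\F}\c(S)=\kappa(\c)$.

For the last claim, hire a cheapest feasible $S\subseteq J$, again with a fixed order for ties. If $j\in S$, then $\c(S)\le\c(J)-c_j$, so $c_j\le\c(J\setminus S)\le N_J(\c^{-j})$. Hence every threshold is at most $N_J(\c)$.
\end{proof}

\medskip

We use the following special case of the theorem of Harris and Srinivasan \cite{hs} on column-sparse packing.

\begin{proposition}\label{pr:hs}
There is an absolute constant $K$ with the following property. Let each of finitely many variables $i$ have a probability distribution $(y_{io})$ on finitely many options $o$. Let finitely many rows $r$ have coefficients $\alpha_{rio}\in[0,1]$, and let $D\ge3$. Suppose that
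\[
 \sum_{i,o}\alpha_{rio}y_{io}\le1\ \mbox{ for all } r,\qquad
 \sum_r\alpha_{rio}\le D\ \mbox{ for all } i,o .
\]
Then one can choose an option $o(i)$ for each $i$ so that $\sum_i\alpha_{r,i,o(i)}\le K\ln D$ for all $r$.
\end{proposition}

We first derandomize on a finite grid of bids. The key point is that at most one agent can more than halve $N_J$ by lowering her cost to zero. In Systems I and II, by contrast, each of the $s$ heavy agents can make the benchmark collapse.

\begin{proposition}\label{pr:grid}
Suppose that some mechanism, truthful in expectation, has ratio at most $\Phi>0$ with respect to $\kappa$. Let $J\in\J$, $N=N_J$, and $G=\{0,1,2,4,\ldots,2^\ell\}$ with $\ell\ge1$. Then there are feasible sets $S(\c)\subseteq J$, for $\c\in G^J$, such that for all $\c\in G^J$,
\begin{gather}
 c_j\le12\Phi N(\c^{-j})\quad\mbox{ for all } j\in S(\c), \label{eq:g1}\\
 \sum_{j\in J}\ \sum_{\substack{t\in G,\ t\ge c_j\\ j\in S(t,\c_{-j})}} t\ \le\ 12K\Phi\ln|G|\cdot N(\c). \label{eq:g2}
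\end{gather}
\end{proposition}

\begin{proof}
Fix the bids of the agents outside $J$ at a large number $Z$. Every other member of $\J$ contains such an agent. So, for $Z$ large enough, $\kappa=N$ on $G^J$, and
\begin{equation}\label{eq:pay}
 \sum_jp_j(\d)\le\Phi N(\d)\quad\mbox{ for all }\d\in G^J .
\end{equation}
Since $p_j\ge Zx_j$ for $j\notin J$, we may also assume that the hired set lies in $J$ with probability at least $3/4$.

For $\d\in G^J$ and a set $S$, define
\[
 \omega_\d(S)=\sum_{j\in S\cap J,\ d_j>0}\frac{d_j}{N(\d^{-j})}\ \in[0,\infty].
\]
We claim that the set hired on $\d$ has expected weight $\omega_\d$ at most $3\Phi$. By (\ref{eq:norm}), at most one $j$ satisfies $d_j>N(\d^{-j})$. For this agent, Proposition \ref{pr:my} and (\ref{eq:pay}) give
\[
 d_jx_j(\d)\le p_j(\d^{-j})\le\Phi N(\d^{-j}),
\]
so she contributes at most $\Phi$. In particular, $x_j(\d)=0$ if $N(\d^{-j})=0$. Every other agent has $N(\d)\le N(\d^{-j})+d_j\le2N(\d^{-j})$. Since $\sum_{j\in J}d_jx_j(\d)\le\Phi N(\d)$, these agents contribute at most $2\Phi$ together. This proves the claim.

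By Markov's inequality, with probability at least $1/2$ the hired set lies in $J$ and has weight at most $12\Phi$. Let $y_{\d S}$ be the distribution of the hired set conditioned on this event. Every set in its support satisfies (\ref{eq:g1}) at $\d$, and its marginals are at most $2x_j(\d)$.

We apply Proposition \ref{pr:hs} with one variable for each $\d\in G^J$, whose options are the sets in this support. There is one row for each nonzero $\c\in G^J$, with coefficients
\[
 \alpha_{\c\d S}=\frac1{12\Phi N(\c)}\sum\{\,d_j\;|\;j\in S,\ \d_{-j}=\c_{-j},\ d_j\ge c_j\,\}.
\]
Every $j$ in this sum has $N(\c)\ge N(\d^{-j})$. Hence $\alpha_{\c\d S}\le\omega_\d(S)/(12\Phi)\le1$. For fixed $\d$ and $S$, each $j$ contributes to at most $|G|$ rows, so the column sums are at most $|G|$.

It remains to bound the rows. The intervals $(t/2,t]$, for $t\in G$ with $t>c_j$, are disjoint and lie above $c_j$. By Proposition \ref{pr:my},
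\[
 \sum_{t\in G,\ t\ge c_j}t\,x_j(t,\c_{-j})\le2p_j(\c).
\]
With (\ref{eq:pay}), this shows that the fractional value of row $\c$ is at most $4\Phi N(\c)/(12\Phi N(\c))<1$. Proposition \ref{pr:hs} now gives (\ref{eq:g2}) for $\c\ne\0$. For $\c=\0$, the left side of (\ref{eq:g2}) is zero by (\ref{eq:g1}).
\end{proof}

\begin{theorem}\label{th:derand}
There is an absolute constant $C$ such that, for every set system with $n$ agents and every marginal cost benchmark $\kappa$,
\[
 \Det_\kappa\le C\ln\ln(n+2)\cdot\Rand_\kappa .
\]
In particular, the same inequality holds for the max benchmark $\mu$ of a monopoly-free auction for $k$ disjoint solutions in which $(\A,\b)$ is totally unimodular.
\end{theorem}

\begin{proof}
Let a mechanism that is truthful in expectation have ratio at most $\Phi$. By Proposition \ref{pr:prune}, we may assume that $\Phi\le n$. When all costs are $1$, the payment is at least $1$ and $\kappa\le n$, so $\Phi\ge1/n$.

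Put $R=24n^2$, and let $\ell$ be the least integer with $2^\ell\ge n^2R^2$. Then $|G|=O(\log n)$. Fix $J\in\J$, and take the sets $S(\cdot)$ of Proposition \ref{pr:grid}. From now on, vectors are indexed by $J$.

The {\it unit} of a vector $\c\ne\0$ is the number $u=R^i$, with $i$ an integer, for which
\[
 n^2R\le\|\c\|_\infty/u<n^2R^2 .
\]
Let $[\c/u]$ be $\c/u$ with each entry rounded down to $G$. Put $W(\c)=S([\c/u])$ and $W(\0)=J$. On bids $\c$, we hire $j$ if $j\in W(t,\c_{-j})$ for some $t\ge c_j$. This rule is monotone, and it hires a superset of the feasible set $W(\c)$. For $\c=\0$, all thresholds are zero by (\ref{eq:g1}).

Let $\c\ne\0$ have unit $u$, and suppose that $j\in W(t,\c_{-j})$ with $t\ge c_j$. If $t$ is rounded to zero, then it is not the largest entry, so $t\le\|\c\|_\infty$. Otherwise, (\ref{eq:g1}) and (\ref{eq:norm}) give
\[
 t\le24\Phi N(\c^{-j})\le R\|\c\|_\infty .
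\]
So the unit $v$ of $(t,\c_{-j})$ is either $u$ or $Ru$. Let $\hat t$ be $t/v$ rounded down to $G$. Then $t\le v(1+2\hat t)$, and $\hat t$ is one of the terms for agent $j$ in (\ref{eq:g2}) at the grid point $[\c/v]$. Since $vN([\c/v])\le N(\c)$, the winners' thresholds total at most
\[
 \sum_{v\in\{u,Ru\}}\big(nv+24K\Phi\ln|G|\cdot N(\c)\big).
\]
Here $nv\le\|\c\|_\infty/n\le\Phi N(\c)$, so the total is at most $(2+48K\ln|G|)\,\Phi N(\c)$. The first claim follows from Proposition \ref{pr:prune}, and the second from (\ref{eq:ah}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ah} I. Adler and D. S. Hochbaum, {\em Benchmark problems for totally unimodular set system auction}, arXiv:1102.3499, 2011.

\bibitem{afg} G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, {\em Derandomization of auctions}, in Proc. STOC, 2005.

\bibitem{at1} A. Archer and \'E. Tardos, {\em Truthful mechanisms for one-parameter agents}, in Proc. FOCS, 2001.

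\bibitem{at} A. Archer and \'E. Tardos, {\em Frugal path mechanisms}, in Proc. SODA, 2002.

\bibitem{cegp} N. Chen, E. Elkind, N. Gravin, and F. Petrov, {\em Frugal mechanism design via spectral techniques}, in Proc. FOCS, 2010; arXiv:0912.3403.

\bibitem{egg} E. Elkind, L. A. Goldberg, and P. W. Goldberg, {\em Frugality ratios and improved truthful mechanisms for vertex cover}, in Proc. ACM EC, 2007; arXiv:cs/0606044.

\bibitem{gkp} G. Goel, M. R. Khani, and R. Paes Leme, {\em Core-competitive auctions}, in Proc. ACM EC, 2015.

\bibitem{gh} A. V. Goldberg and J. D. Hartline, {\em Competitiveness via consensus}, in Proc. SODA, 2003.

\bibitem{hs} D. G. Harris and A. Srinivasan, {\em The Moser--Tardos framework with partial resampling}, J. ACM, 66(5), 2019.

\bibitem{kkt} A. R. Karlin, D. Kempe, and T. Tamir, {\em Beyond VCG: Frugality of truthful mechanisms}, in Proc. FOCS, 2005.

\bibitem{ksm} D. Kempe, M. Salek, and C. Moore, {\em Frugal and truthful auctions for vertex covers, flows, and cuts}, in Proc. FOCS, 2010; arXiv:0912.3310.

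\bibitem{my} R. B. Myerson, {\em Optimal auction design}, Math. Oper. Res., 6 (1981), pp.~58--73.

\bibitem{si} Y. Singer, {\em Budget feasible mechanisms}, in Proc. FOCS, 2010.

\bibitem{tal} K. Talwar, {\em The price of truth: Frugality in truthful mechanisms}, in Proc. STACS, 2003.

\end{thebibliography}

\end{document}
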